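# Nearest neighbor entropy estimation under $r$-wise independence: sharp conditions on the number of neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$th nearest neighbor estimator of the entropy of a random vector $\xi$ with density $f$, when any $r$ of the $N$ observations are independent, $2\le r\le\infty$. We assume that $\ln f(\xi)$ and $\ln(1+\|\xi\|)$ are integrable and that $k=o(N)$. The estimator is asymptotically unbiased, or consistent, for all such samples if and only if $k+r\to\infty$. For fixed $k$, its worst asymptotic bias lies between two decreasing exponentials in $r$. For nondecreasing $k=k_N$, it is strongly consistent for all $r$-wise independent sequences exactly when $\sum\ln(1+k_N)/(Nk_N)<\infty$ if $r=2$, when $\sum 1/(Nk_N)<\infty$ if $r=3$, and when $k_N\to\infty$ if $4\le r<\infty$. Independent observations need no growth condition. Necessity is proved for every density satisfying the two moment assumptions.

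*Keywords:* Entropy; Multivariate density; Nearest neighbors; Pairwise independence; Strong consistency; Goodness-of-fit test

## 1. Introduction

Let $\xi$ be a random vector in $R^m$ with density $f$. This paper is concerned with estimating the differential entropy

$$H=-\int_{R^m}f(x)\ln f(x)\,dx \tag{1}$$

from observations $X_1,\dots,X_N$ that have density $f$ but need not be jointly independent.

For independent observations, Kozachenko and Leonenko [1] introduced an estimator built from nearest neighbor distances. Singh *et al.* [2] and Goria *et al.* [3] extended it to the $k$th neighbor. Theorems 1 and 2 of [3] concern fixed $k$ and bounded $f$. They give asymptotic unbiasedness if $\ln f(X_1)$ and $\ln\|X_1-X_2\|$ have absolute moments of order $1+\varepsilon$, and weak consistency if they have moments of order $2+\varepsilon$.

Bulinski and Dimitrov [4] obtained mean square consistency for fixed $k$ under integrability conditions on local maximal and minimal averages of $f$. The weakest published assumptions known to us are those of Devroye and Györfi [6], who build on [5] and treat $k=1$. For finite $H$, they show that $L^1$ consistency is equivalent to $E\ln(1+\|\xi\|)<\infty$, and that convergence is almost sure when $\xi$ is bounded. For smooth densities, rates and limit laws are given in [7, 8], and Young and Dunson [9] bound the bias under a mixing condition.

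Our starting point is Etemadi's strong law [10], by which $-N^{-1}\sum\ln f(X_i)$ converges to a finite $H$ under pairwise independence alone. We ask how much independence is needed when $f$ is unknown. Under the logarithmic moment conditions above, and for $k=o(N)$, we answer this exactly for convergence of the mean, convergence in probability and, with nondecreasing $k$, almost sure convergence. The independent case contains the theorems of [3].

The closest work on limited independence comes from hashing. Indyk [11] showed that the error of min-wise hashing decays exponentially in the order of independence, and Pătraşcu and Thorup [12] proved the matching lower bound. Thorup [13] showed that pairwise independence suffices when many order statistics are kept.

We borrow several ideas. Truncated inclusion–exclusion is used as in [11]. Parity constructions, mixtures of even and clustered allocations, and the counting of overfull dyadic cells appear in [12]. The decomposition (3) and the use of maximal functions follow [5, 6], and the cone argument is Stone's [14].

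## 2. Estimation of entropy from $r$-wise independent observations

Let $\mu$ be the law of $\xi$, $B(x,t)$ the closed Euclidean ball, $|A|$ the Lebesgue measure of $A$, and $c_1=|B(0,1)|$. For $1\le k<N$, let $\rho_{i,k}$ be the $k$th smallest of the distances $\|X_i-X_l\|$, $l\ne i$, counted with multiplicity. The estimator of [3] is

$$H_{k,N}=\frac1N\sum_{i=1}^N\ln\{(N-1)c_1\rho_{i,k}^m\}-\psi(k), \tag{2}$$

where $\psi$ is the digamma function.

For $2\le r\le\infty$, an *$r$-sample* is a finite or infinite family of random vectors with density $f$ in which every subfamily of at most $r$ members is independent. Thus $r=\infty$ means i.i.d. A *sequence of $r$-samples* consists of one $r$-sample of size $N$ for each $N$, with no relation assumed between them.

Our only assumption on $f$, for a given $p\ge1$, is

$$E|\ln f(\xi)|^p+E\ln^p(1+\|\xi\|)<\infty. \tag{$A_p$}$$

**THEOREM 1.** *Assume $(A_1)$ and fix $k\ge1$. There are $c,C>0$, depending only on $k$ and $m$, such that for every finite $r\ge2$*

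$$e^{-Cr}\le\liminf_{N\to\infty}\ \sup|EH_{k,N}-H|\le\limsup_{N\to\infty}\ \sup E|H_{k,N}-H|\le Ce^{-cr},$$

*where the suprema are over all $r$-samples of size $N$. Moreover, there is an infinite $r$-sample for which $H_{k,N}$ does not converge to $H$ in probability.*

**THEOREM 2.** *Assume $(A_p)$, and let $1\le k_N=o(N)$ and $2\le r_N\le\infty$. The following are equivalent.*

- (a) $k_N+r_N\to\infty$.
- (b) *$E|H_{k_N,N}-H|^p\to0$ for every sequence of $r_N$-samples.*
- (c) *$H_{k_N,N}\to H$ in probability for every sequence of $r_N$-samples.*
- (d) *$EH_{k_N,N}\to H$ for every sequence of $r_N$-samples.*

**THEOREM 3.** *Assume $(A_1)$. Let $a_N\le b_N$ be positive integers, with $a_N$ nondecreasing and $b_N=o(N)$. Define condition $(C_r)$ as follows.*

| $r$ | Condition $(C_r)$ |
|---|---|
| $2$ | $\sum_N \ln(1+a_N)/(Na_N)<\infty$ |
| $3$ | $\sum_N 1/(Na_N)<\infty$ |
| $4\le r<\infty$ | $a_N\to\infty$ |
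| $\infty$ | no restriction |

*If $(C_r)$ holds, then for every infinite $r$-sample*

$$\max_{a_N\le k\le b_N}|H_{k,N}-H|\to0\quad\text{a.s.}$$

*If $(C_r)$ fails, there is an infinite $r$-sample for which $H_{a_N,N}$ does not converge to $H$ almost surely. If in addition $a_N\to\infty$, so that $r\le3$, this sample can be chosen with $\liminf H_{a_N,N}=-\infty$ a.s.*

The proofs are in section 6.

The hypotheses of Theorems 1 and 2 of [3] imply $(A_1)$ and $(A_2)$, respectively, by Fubini's theorem. Both results therefore follow from Theorem 2 with $r_N=\infty$ and constant $k_N$, as does the sufficiency part of the $L^1$ theorem of [6]. By the necessity part of that theorem, the tail condition in $(A_1)$ cannot be dropped from the implication (a) ⇒ (b).

Theorem 3 with $r=\infty$ extends the strong law of [6] to unbounded $\xi$ and to all $k\le b_N$ at once. For every $r$, the uniformity in Theorem 3 allows $k$ to be chosen from the data within $[a_N,b_N]$.

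The negative statements concern the worst sample, and a particular $r$-sample may behave better. We do not determine the best constants $c$ and $C$ in Theorem 1.

## 3. Test of goodness-of-fit

Assume $(A_1)$ and $E\|\xi\|^2<\infty$. Let $\Sigma$ be the covariance matrix and $\Sigma_N$ its sample version. Take an infinite $r$-sample and any $k\in[a_N,b_N]$, with $a_N,b_N$ as in Theorem 3 and $(C_r)$ satisfied. Theorem 3 and Etemadi's law give

$$\tfrac12\ln\det(2\pi e\Sigma_N)-H_{k,N}\to\tfrac12\ln\det(2\pi e\Sigma)-H\quad\text{a.s.}$$

The limit is zero for normal $f$ and positive otherwise. The normality statistic of [3] thus separates the hypothesis from these alternatives even for pairwise independent data. We make no claim that critical values simulated under full independence remain valid.

## 4. Entropy-based test of independence

Write $\xi=(\xi^{(1)},\xi^{(2)})$, and suppose that $\xi$ and both components satisfy $(A_1)$. The components of an $r$-sample are again $r$-samples. Let $H^{(1)}_{k,N}$ and $H^{(2)}_{k,N}$ be the estimators computed from them. For samples and $k$ as in section 3,

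$$H^{(1)}_{k,N}+H^{(2)}_{k,N}-H_{k,N}\to I(\xi^{(1)},\xi^{(2)})\quad\text{a.s.}$$

The limit is the mutual information, which vanishes exactly when the components are independent.

## 5. Examples

Let $U_0,\dots,U_{r-1}$ be independent and uniform on $[0,1)^m$, and let $G$ map the uniform law to $\mu$. Then

$$X_i=G(U_0+iU_1+\dots+i^{r-1}U_{r-1}\bmod1),\qquad i\ge1,$$

is an infinite $r$-sample, because an integer Vandermonde matrix with distinct nodes preserves Haar measure on the torus. For $r=2$ the whole sequence is generated by two random vectors. Even so, under $(A_1)$ the choice $k=[\sqrt N+0.5]$ used in the simulations of [3] is strongly consistent.

The two series conditions are different. If $a_N\sim\ln N\,(\ln\ln N)^\beta$, then $(C_3)$ holds exactly when $\beta>1$, and $(C_2)$ holds exactly when $\beta>2$.

## 6. Proofs

We use the Lebesgue differentiation theorem and four other known results.

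**(K1)** [10] The strong law of large numbers holds for pairwise independent, identically distributed, integrable random variables.

**(K2)** [15, Theorem 2.19] For Radon measures $\alpha,\beta$ on $R^m$,
$$\alpha\Big\{x:\sup_{t>0}\frac{\beta(B(x,t))}{\alpha(B(x,t))}>s\Big\}\le C(m)\frac{\beta(R^m)}{s}.$$

**(K3)** [15, Theorem 2.1] A family of closed balls with bounded radii has a countable disjoint subfamily whose concentric fivefold enlargements cover the union of the family.

**(K4)** [16, section IV.5] For integers $z\ge0$ and $d\ge k\ge1$,
$$\Big|1\{z\ge k\}-\sum_{j=k}^{d-1}(-1)^{j-k}\binom{j-1}{k-1}\binom zj\Big|\le\binom{d-1}{k-1}\binom zd .$$

Constants may depend on $m$. Further dependence is stated or shown by a subscript. Write $\langle y_i\rangle=N^{-1}\sum_{i\le N}y_i$, let $\mu_N$ be the empirical measure, and put

$$F(x,y)=\mu(B(x,\|x-y\|)),\qquad Z_i(t)=\#\{l\ne i:(N-1)F(X_i,X_l)\le t\},$$

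$$T_{i,k}=(N-1)\mu(B(X_i,\rho_{i,k})),\qquad Y_{i,k}=(N-1)c_1\rho_{i,k}^mf(X_i),$$

$$S_{k,N}=\langle\ln T_{i,k}\rangle-\psi(k),\qquad W_{k,N}(\delta)=\langle\ln^+(\delta k/T_{i,k})\rangle .$$

Then $T_{i,k}\le t$ if and only if $Z_i(t)\ge k$, and

$$H_{k,N}=S_{k,N}+\langle\ln(Y_{i,k}/T_{i,k})\rangle-\langle\ln f(X_i)\rangle. \tag{3}$$

**LEMMA 1.** *There is $\gamma=\gamma(m)\ge1$ such that, for $0<u\le1$,*

$$\mu\{y:F(x,y)\le u\}=u,\qquad\mu\{x:F(x,y)\le u\}\le\gamma u. \tag{4}$$

*Every configuration satisfies $\langle T_{i,k}\rangle\le\gamma k$. For a 2-sample, $EW_{k,N}(\delta)\le\delta$ and $E|S_{k,N}|^q\le C_q$ for all $q\ge1$.*

*Proof.* The first part of (4) is the probability integral transform.

Cover $R^m$ by $\gamma$ cones with apex $y$, in each of which any two directions form an angle of at most $\pi/3$. If $x,x'$ lie in one cone and $\|x'-y\|\le\|x-y\|$, then $x'\in B(x,\|x-y\|)$. For any probability measure $\nu$, the part of the set $\{x:\nu(B(x,\|x-y\|))\le u\}$ in one cone therefore has $\nu$-measure at most $u$: let $\|x-y\|$ increase to its supremum over that part. Taking $\nu=\mu$ proves (4).

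Taking $\nu=\mu_N$ and $u=k/N$ shows that $\|y-X_i\|<\rho_{i,k}$ for at most $\gamma k$ indices $i$. Integration over $\mu(dy)$ gives $\langle T_{i,k}\rangle\le\gamma k$.

For a 2-sample, $P(T_{i,k}\le t)\le EZ_i(t)/k\le t/k$. The last two claims follow from this, from $(\ln^+y)^q\le C_qy$, and from $|\ln k-\psi(k)|\le1$. ∎

**LEMMA 2.** *Assume $(A_p)$ and $b_N=o(N)$. Then*

$$D_N:=\max_{k\le b_N}\langle|\ln(Y_{i,k}/T_{i,k})|\rangle\to0,\qquad\langle\ln f(X_i)\rangle\to-H.$$

*The convergence holds in $L^p$ for every sequence of 2-samples, and a.s. for every infinite 2-sample. For a 2-sample, $H_{k,N}$ is integrable whenever $k\le N/2$.*

*Proof.* If $v\in L^p(\mu)$, then $\langle v(X_i)\rangle\to\int v\,d\mu$ in both senses. The almost sure statement is (K1). The $L^p$ statement follows from Chebyshev's inequality for bounded $v$, and then from $\|\langle v(X_i)\rangle\|_p\le\|v\|_{L^p(\mu)}$.

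Put $f_t(x)=\mu(B(x,t))/|B(x,t)|$, $f^*=\sup_tf_t$ and $g(x)=\ln(1+\|x\|)$. Let $\nu$ have density $(1+\|y\|)^{-m-1}$, and put $\nu^*(x)=\sup_t\nu(B(x,t))/\mu(B(x,t))$. By (K2),

$$\mu(f^*>s)\le\mu(f>\sqrt s)+C/\sqrt s,\qquad\mu(\nu^*>s)\le C/s .$$

Hence $G=|\ln f|+\ln^+f^*+\ln^+\nu^*+(m+1)g$ belongs to $L^p(\mu)$. Since $f_t(x)\ge(1+\|x\|+t)^{-m-1}/\nu^*(x)$,

$$|\ln(f_t(x)/f(x))|\le G(x)+(m+1)\ln(1+t).$$

By differentiation and dominated convergence, $G_\delta=\sup_{t\le\delta}|\ln(f_t/f)|$ tends to zero in $L^p(\mu)$ as $\delta\to0$.

For $k\le N/2$, the distance $\rho_{i,k}$ is at most $\|X_i\|$ plus the $(k+1)$th smallest norm in the sample. Thus $\ln(1+\rho_{i,k})\le g(X_i)+2\langle g(X_l)\rangle$. We have $Y_{i,k}/T_{i,k}=f(X_i)/f_{\rho_{i,k}}(X_i)$, so the integrability claim follows from (3) and Lemma 1.

Put $G'=G+(m+1)g$, and let $\theta_N$ be the proportion of indices with $\rho_{i,b_N}>\delta$. For every $A>0$,

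$$D_N\le\langle G_\delta(X_i)\rangle+\langle G'(X_i)1\{G'(X_i)>A\}\rangle+\theta_N\{A+2(m+1)\langle g(X_i)\rangle\}.$$

A set of diameter at most $\delta$ contains at most $b_N$ points with $\rho_{i,b_N}>\delta$. Covering $B(0,R)$ by such sets gives $\theta_N\le C_{R,\delta}b_N/N+\mu_N(\|x\|>R)$. Since $R$ is arbitrary, $\theta_N\to0$ in both senses. Now let $N\to\infty$, then $A\to\infty$ and $\delta\to0$. ∎

In view of (3), it remains to study $S_{k,N}$. Lemmas 1 and 2 also show that $H_{k_N,N}$ is uniformly integrable for any sequence of 2-samples when $(A_1)$ holds and $k_N=o(N)$.

### 6.1 Proof of Theorem 1

In this subsection constants may also depend on $k$.

**LEMMA 3.** *Let $2k+2\le r<\infty$ and $0<\delta\le1/20$. There are $c,C>0$, independent of $r$, $\delta$ and $f$, such that*

$$\big(|S_{k,N}|-W_{k,N}(\delta)-\delta-Ce^{-cr}\big)^+\to0.$$

*The convergence holds in probability for every sequence of $r$-samples, and a.s. for every infinite $r$-sample.*

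*Proof.* Put $d=\lfloor r/2\rfloor-1\ge k$. We first show that, in both senses,

$$V_j(t):=\Big\langle\binom{Z_i(t)}j\Big\rangle\to\frac{t^j}{j!},\qquad1\le j\le d,\ t>0. \tag{5}$$

Let $A_N(u)$ count the stars, with center $i$ and an unordered set of $j$ other indices $l$, for which all $F(X_i,X_l)\le u$. Then $NV_j(t)=A_N(t/(N-1))$ and $EA_N(u)=N\binom{N-1}ju^j$.

Two stars involve at most $r$ indices, so the indicators of disjoint stars are independent. Two overlapping stars form a connected graph on $v\le2j+1$ vertices. Integrating out the leaves of a spanning tree by (4) bounds their joint probability by $(\gamma u)^{v-1}$, and there are $O(N^v)$ such pairs. Hence $\operatorname{Var}A_N(u)=O(N)$ when $Nu$ is bounded. This proves (5) in probability.

For the almost sure version, let $n_l=\lfloor q^l\rfloor$ with $q>1$. For $n_l\le N\le n_{l+1}$,

$$A_{n_l}\big(t/(n_{l+1}-1)\big)\le NV_j(t)\le A_{n_{l+1}}\big(t/(n_l-1)\big).$$

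Apply Chebyshev's inequality and the Borel–Cantelli lemma to the two bounds, and let $q\downarrow1$.

Now let $\Phi_N(t)=\langle1\{T_{i,k}\le t\}\rangle$ and $\Phi(t)=P(\Pi_t\ge k)$, where $\Pi_t$ is Poisson with mean $t$. Thus $\Phi$ is the gamma distribution function with mean $k$ and logarithmic mean $\psi(k)$, so

$$S_{k,N}=\int_0^\infty\{\Phi(t)-\Phi_N(t)\}\frac{dt}t .$$

Put $\tau=d/(2e^2)>\delta k$. Applying (K4) to $Z_i(t)$ and to $\Pi_t$, and using (5), we get

$$|\Phi_N(t)-\Phi(t)|\le(2t)^d/d!+o(1)\le e^{-d}(t/\tau)^d+o(1).$$

We split the integral into three ranges.

- The range $(0,\delta k)$ contributes at most $W_{k,N}(\delta)+\delta$, because $\Phi(t)\le t/k$.
- The range $(\delta k,\tau)$ contributes at most $e^{-d}+o(1)$, by Fubini's theorem and bounded convergence.
- For $t\ge\tau$, monotonicity and Lemma 1 give $1-\Phi_N(t)\le\{(1-\Phi_N(\tau))\gamma k/t\}^{1/2}$, and the same bound holds for $\Phi$. Since $1-\Phi(\tau)\le2^kE2^{-\Pi_\tau}=2^ke^{-\tau/2}$, this range contributes at most $Ce^{-cr}+o(1)$. ∎

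Take expectations in Lemma 3, using the moment bounds of Lemma 1, and let $\delta\to0$. With Lemma 2, this proves the upper bound in Theorem 1 for $r\ge2k+2$. For smaller $r$ it follows from $E|S_{k,N}|\le C$.

The lower bound is the case $N_0=0$ of the next lemma.

**LEMMA 4.** *Assume $(A_1)$, and let $X_1,\dots,X_{N_0}$ be an $r$-sample, where $N_0\ge0$ and $r<\infty$. For all large $N$, it can be extended to an $r$-sample of size $N$ with $|EH_{k,N}-H|\ge e^{-Cr}$, where $C=C(k,m)$.*

*Proof.* Put $n=2k+2r$, $\eta=1/(500k)$ and $N'=N-N_0$. Choose points $w_1,\dots,w_q$ on the sphere $\|w\|=6$ such that every point of that sphere is within distance 1 of one of them. Put $K=32q\eta^{-m}$.

*Step 1: centers.* When $f(z)>0$, define $\ell=\ell(z)$ by $Nf(z)c_1\ell^m=Kn$. Call $z$ regular if $\ell\le1$ and

$$\tfrac12f(z)|B|\le\mu(B)\le2f(z)|B|$$

for every ball $B\subset B(z,35\ell)$ of radius at least $\eta\ell$. Every Lebesgue point with $f(z)>0$ is regular for large $N$, so the regular points eventually carry mass at least $1/2$. By (K3), there is a finite family of at least $N/(4\cdot35^mKn)$ disjoint balls $B(z,7\ell(z))$ with regular centers.

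*Step 2: a core that detects parity.* Fix one of these centers $z$ and a unit vector $v$. For $s=1,\dots,4$, choose a Borel set $A_s\subset B(z+s\ell v/5,\eta\ell)$ with $\mu(A_s)=n/(2N')$. Regularity makes this possible.

For $s\ne t$, draw independently $j$ points from $\mu(\cdot|A_s)$ and $n-j$ points from $\mu(\cdot|A_t)$, and compute $k$th neighbor distances within these $n$ points. Let $u_{st}(j)$ be the expected sum of the logarithms of these distances over the $j$ points in $A_s$. It is finite, since Lemma 2 with $N=2$ shows that the logarithm of the distance between two independent observations is integrable.

If $j>k$, the $k$ nearest neighbors of a point of $A_s$ lie in $A_s$, so $u_{st}(j)$ does not depend on $t$. If $j\le k$, the $k$th neighbor lies in $A_t$, so

$$|u_{st}(j)-j\ln(\ell|s-t|/5)|\le20\eta j .$$

Define

$$\Delta_{st}=2^{-n}\sum_{j=0}^n(-1)^j\binom nj\{u_{st}(j)+u_{ts}(n-j)\},$$

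$$\alpha=2^{-n}\sum_{j=1}^k(-1)^jj\binom nj=(-1)^k2^{-n}n\binom{n-2}{k-1}.$$

Since $n\ge2k$, we have $2^{-n}\sum_{j\le k}j\binom nj\le2k|\alpha|$. Since $n$ is even, there are numbers $\beta_1,\dots,\beta_4$ with

$$\big|\Delta_{st}-\beta_s-\beta_t-2\alpha\ln|s-t|\big|\le80k\eta|\alpha| .$$

The $\beta_s$ cancel in the following combination:

$$|\Delta_{13}+\Delta_{24}-\Delta_{12}-\Delta_{34}|\ge(4\ln2-320k\eta)|\alpha|\ge2|\alpha| .$$

Hence some pair has $|\Delta_{st}|\ge|\alpha|/2\ge2^{-n}$. For this pair, call $A_s\cup A_t\subset B(z,\ell)$ the *core* of $z$.

Consider two laws for $n$ points in the core. Assign the points to $A_s$ or $A_t$ by fair coins, conditioned on the number assigned to $A_s$ being even for the first law and odd for the second. Then draw each point from $\mu$ conditioned on its set. Under either law, any $n-1$ of the points are independent with law $\mu(\cdot|A_s\cup A_t)$. The expected sums of logarithmic $k$th neighbor distances under the two laws differ by $2|\Delta_{st}|$.

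*Step 3: the extension.* Draw $N'$ new i.i.d. points from $\mu$, independently of the old ones. The *shields* of $z$ are the open balls of radius $\ell$ about the points $z+\ell w_1,\dots,z+\ell w_q$. Call $z$ *active* if:

- (i) $B(z,7\ell)$ contains no old point;
- (ii) $B(z,5\ell)$ contains exactly $n$ new points, all in the core;
- (iii) every shield contains more than $k$ new points.

At each active center, independently, redraw the $n$ core points from one of the two parity laws. Always using the law with the larger expected sum gives a sample $X^+$. Always using the other gives a sample $X^-$.

Both are $r$-samples. To see this, condition on the old points, on the new points outside all cores, and on the core to which each remaining new point belongs. This information determines the active centers. Given it, the core points were independent before redrawing, each distributed as $\mu$ conditioned on its core. Since $n-1\ge r$, redrawing leaves the conditional law of any $r$ points unchanged.

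*Step 4: the effect on the estimator.* Let $z$ be active. The $k$ nearest neighbors of a point of its core lie in that core. Any other sample point $y$ satisfies $\|y-z\|>5\ell$, and all points of some shield are within distance

$$\big|\|y-z\|-6\ell\big|+2\ell<\|y-z\|-\ell$$

of $y$. They are therefore closer to $y$ than the core is. Shield points are never redrawn, so redrawing changes $\rho_{i,k}$ only for the redrawn points.

Condition (i) fails at no more than $N_0$ centers. For large $N$, condition (ii) has probability

$$\binom{N'}n\Big(\frac n{N'}\Big)^n\{1-\mu(B(z,5\ell))\}^{N'-n}\ge e^{-3\cdot5^mKn}.$$

Given (ii), the count in each shield is binomial with mean at least $Kn/4\ge\max(2k,8q)$. By Chebyshev's inequality it is at most $k$ with probability at most $1/(2q)$. So (iii) has conditional probability at least $1/2$. Therefore, for large $N$,

$$EH_{k,N}(X^+)-EH_{k,N}(X^-)\ge\frac mN\,2^{-n}e^{-3\cdot5^mKn}\Big(\frac N{4\cdot35^mKn}-N_0\Big)\ge2e^{-Cr}.$$

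One of the two samples has the required bias. ∎

Repeated use of Lemma 4 and Kolmogorov's extension theorem give an infinite $r$-sample with $|EH_{k,N}-H|\ge e^{-Cr}$ for infinitely many $N$. By uniform integrability, $H_{k,N}$ cannot converge to $H$ in probability. This proves Theorem 1.

### 6.2 Proof of Theorem 2

Let $\mathcal Q_h$ be the grid of half-open cubes of side $h$, and put

$$J_N(h)=\sum_{Q\in\mathcal Q_h}|\mu_N(Q)-\mu(Q)| .$$

The next lemma is deterministic.

**LEMMA 5.** *For each $N$, take a configuration of $N$ points with all $T_{i,k}>0$. Suppose that $a_N\to\infty$, $a_N\le b_N=o(N)$, $Nh_N^m/a_N\to0$ and $J_N(h_N)\to0$. Then, for $0<\delta<1$,*

$$\limsup_N\max_{a_N\le k\le b_N}\{|S_{k,N}|-W_{k,N}(\delta)\}\le\gamma\delta .$$

*Proof.* Fix $0<\varepsilon<1/2$. Let $E_N$ be the union of the cubes of $\mathcal Q_{h_N}$ that contain a point $X_i$ with $|T_{i,k}/k-1|>\varepsilon$ for some $k\in[a_N,b_N]$. We claim that $\mu_N(E_N)\to0$.

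Let $\hat f_N$ be the histogram on $\mathcal Q_{h_N}$. Since $h_N\to0$ and $J_N(h_N)\to0$, we have $\|\hat f_N-f\|_1\to0$. By (K2), the Hardy–Littlewood maximal function of $|\hat f_N-f|$ tends to zero in measure. It suffices to prove the claim along subsequences on which this maximal function tends to zero almost everywhere.

Fix a point $x$ at which it tends to zero and $f_t(x)\to f(x)\in(0,\infty)$ as $t\to0$. Given $s>0$, define $t$ by $Nc_1t^mf(x)=sk$, and put $h'=\sqrt m\,h_N$. Uniformly in $k\in[a_N,b_N]$, we have $t\to0$ and $h'/t\to0$. For $z$ in the cube of $x$,

$$\int_{B(x,t-2h')}\hat f_N\le\mu_N(B(z,t))\le\int_{B(x,t+2h')}\hat f_N ,$$

and the same holds with $f,\mu$ in place of $\hat f_N,\mu_N$. Thus $N\mu_N(B(z,t))\sim sk$ and $N\mu(B(z,t))\sim sk$, uniformly in $k$ and $z$.

Take $s=1\pm\varepsilon/2$. For large $N$, the two resulting radii enclose $\rho_{i,k}$ for every $X_i$ in the cube of $x$, and so $x\notin E_N$. By bounded convergence, $\mu_N(E_N)\le\mu(E_N)+J_N(h_N)\to0$. This proves the claim.

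For every $y>0$,

$$|\ln y|\le2\varepsilon+\ln(1/\delta)1\{|y-1|>\varepsilon\}+\ln^+(\delta/y)+\delta y .$$

Put $y=T_{i,k}/k$, average over $i$ and use Lemma 1. This gives

$$|S_{k,N}|-W_{k,N}(\delta)\le|\ln k-\psi(k)|+2\varepsilon+\ln(1/\delta)\mu_N(E_N)+\gamma\delta .$$

Let $N\to\infty$ and then $\varepsilon\to0$. ∎

**LEMMA 6.** *For $h\le1\le R$, put*

$$\chi_N(h,R)=\sum_Q\frac{(\mu_N(Q)-\mu(Q))^2}{\mu(Q)+h^m},$$

*where the sum is over the cubes of $\mathcal Q_h$ that meet $B(0,R)$. Then*

$$J_N(h)\le2\mu(\|x\|>R)+C_R\chi_N^{1/2}.$$

*For a 2-sample, $E\chi_N\le C_R/(Nh^m)$. For a 4-sample with $Nh^m\ge1$, $\operatorname{Var}\chi_N\le C_R/N$.*

*Proof.* The sum has $M\le C_Rh^{-m}$ terms, and its denominators add up to at most $C_R$. The first bound follows by the Cauchy–Schwarz inequality, and the second from $\operatorname{Var}\mu_N(Q)\le\mu(Q)/N$.

Write $N^2\chi_N=\sum_{i,l}\kappa(X_i,X_l)$, where

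$$\kappa(x,y)=\sum_Q\frac{(1_Q(x)-\mu(Q))(1_Q(y)-\mu(Q))}{\mu(Q)+h^m}.$$

We have $0\le\kappa(x,x)\le h^{-m}+1$. Centering in each variable does not increase the $L^2$ norm, so $E\kappa(X_1,X_2)^2\le M$. For a 4-sample, the terms $\kappa(X_i,X_l)$ with $i<l$ are centered and orthogonal. Hence

$$\operatorname{Var}(N^2\chi_N)\le2N(h^{-m}+1)^2+4N^2M\le C_RN^3 .\qquad∎$$

Assume (a). By Lemmas 1 and 2, statement (b) follows once $E|S_{k_N,N}|\to0$. Every subsequence has a further subsequence of one of two kinds.

- If $k_N$ is constant and $r_N\to\infty$, Lemma 3 applies with every fixed $r\ge2k+2$ and gives $E|S_{k_N,N}|\to0$.
- If $k_N\to\infty$, define $h_N$ by $Nh_N^m=\sqrt{k_N}$, and place the samples on one probability space. Lemma 6 gives $J_N(h_N)\to0$ in probability, hence a.s. along a further subsequence. There, Lemmas 5 and 1 yield $\limsup E|S_{k_N,N}|\le(\gamma+1)\delta$ for every $\delta\in(0,1)$.

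This proves (b). Clearly (b) implies (c), and (c) implies (d) by uniform integrability. If (a) fails, then $(k_N,r_N)$ equals a fixed finite pair along a subsequence, and Theorem 1 shows that (d) fails. This proves Theorem 2.

### 6.3 Proof of Theorem 3: sufficiency

Put $\alpha_j=a_{2^j}$. By Cauchy condensation, $(C_2)$ is equivalent to $\sum_j\ln(1+\alpha_j)/\alpha_j<\infty$, and $(C_3)$ is equivalent to $\sum_j1/\alpha_j<\infty$.

The differences between the finite values of $r$ arise partly from very short neighbor distances. The next lemma controls these.

**LEMMA 7.** *In the setting of Theorem 3, take an infinite $r$-sample, and assume $(C_r)$ if $r\le3$. Then*

$$\lim_{\delta\downarrow0}\limsup_N\max_{a_N\le k\le b_N}W_{k,N}(\delta)=0\quad\text{a.s.}$$

*Proof.* Put $n=2^{j+1}$. Let $\mathcal K_j$ consist of the numbers $2^l\alpha_j$, $l\ge0$, that do not exceed $\max_{N\le n}b_N=o(n)$. Neighbor distances decrease when points are added, and they increase with $k$. So for $2^j\le N<n$ and $k'\le k<2k'$,

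$$W_{k,N}(\delta)\le2W_{k',n}(6\delta).$$

It is therefore enough to treat $\max_{k\in\mathcal K_j}W_{k,n}(\delta)$ with $\delta\le1/2$. For the rest of this proof the sample size is $n$.

*The case $r\ge4$.* Put $u=\delta k/(n-1)$ and $\varphi(x,y)=\ln^+(u/F(x,y))$. Comparing $T_{i,k}$ with each of the $k$ nearest neighbors gives

$$W_{k,n}(\delta)\le\frac1{nk}\sum_{i\ne l}\varphi(X_i,X_l).$$

By (4), $\int\varphi(x,y)\mu(dy)=u$, $\int\varphi(x,y)\mu(dx)\le\gamma u$ and $E\varphi(X_1,X_2)^2=2u$. The right side therefore has mean $\delta$ and variance at most $C(n^2u+n^3u^2)/(nk)^2\le C/n$. Since $\mathcal K_j$ has $O(j)$ elements, the Borel–Cantelli lemma shows that the maximum is eventually at most $2\delta$.

*The case $r=3$.* Given $X_i$, the variable $Z_i(t)$ is a sum of pairwise independent indicators and has mean $t$. Hence $P(T_{i,k}\le t)\le4t/k^2$ for $t\le k/2$, and $EW_{k,n}(1/2)\le2/k$. The sum of these bounds over $k\in\mathcal K_j$ and over $j$ is at most $4\sum_j1/\alpha_j<\infty$. So the maximum tends to zero a.s.

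*The case $r=2$.* Fix $k$, and put $s_l=2^{-l}(k/n)^{1/m}$ for $l\ge0$. For $Q\in\mathcal Q_{s_l}$, let $Q^+$ be the concentric cube of side $3s_l$, and write $\lambda_Q=n\mu(Q^+)$ and $Z_Q=n\mu_n(Q^+)$. For every $x\in Q^+$,

$$\lambda_Q\le C2^{-lm}kf^*(x). \tag{6}$$

Call $Q$ *crowded* if $\lambda_Q\le k/2$ and $Z_Q>k$. Let $O_{i,k}$ be the number of crowded cubes, of all levels, that contain $X_i$.

If $\rho_{i,k}\le s_l$, the cube $Q\in\mathcal Q_{s_l}$ containing $X_i$ has $Z_Q>k$. Then either $Q$ is crowded, or (6) gives $2^{lm}\le2Cf^*(X_i)$. Counting these levels, we obtain

$$\ln\{k/(n\rho_{i,k}^m)\}\le C+\ln^+f^*(X_i)+mO_{i,k}. \tag{7}$$

On a crowded cube, $Z_Q\le4(Z_Q-\lambda_Q)^2/k$ and $Z_Q\le Z_Q(Z_Q-1)/k$. Pairwise independence therefore gives

$$E\,Z_Q1\{Q\text{ is crowded}\}\le4\lambda_Q\min(1,\lambda_Q)/k .$$

At each level, every point lies in $3^m$ of the cubes $Q^+$. By (6) and the integrability of $\ln^+f^*$,

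$$E\langle O_{i,k}\rangle\le\frac Ck\int\sum_{l\ge0}\min\{1,C2^{-lm}kf^*(x)\}\,\mu(dx)\le C_f\frac{\ln(1+k)}k .$$

The sum over $k\in\mathcal K_j$ is at most $C_f\ln(1+\alpha_j)/\alpha_j$, which is summable in $j$ by $(C_2)$. Thus $\max_{k\in\mathcal K_j}\langle O_{i,k}\rangle\to0$ a.s.

By (7), with $D_n$ taken over $k\le\max_{N\le n}b_N$,

$$W_{k,n}(\delta)\le D_n+m\langle O_{i,k}\rangle+\big\langle(\ln\delta+C+\ln^+f^*(X_i)+|\ln f(X_i)|)^+\big\rangle .$$

Apply Lemma 2 and (K1), and then let $\delta\to0$. ∎

Suppose now that $(C_r)$ holds and $a_N\to\infty$. Choose $\lambda_j\to\infty$ with $\lambda_j/\alpha_j\to0$. If $r\le3$, then $\sum1/\alpha_j<\infty$, and we can also require $\sum1/\lambda_j<\infty$. For $2^j\le N<2^{j+1}$, put $h_N=h^{(j)}=(\lambda_j2^{-j})^{1/m}$.

Fix an integer $R$ and a rational $s\in[1,2]$, and let $n=\lfloor s2^j\rfloor$. By Lemma 6, $\chi_n(h^{(j)},R)\to0$ a.s. as $j\to\infty$. Indeed, for $r\le3$ the means are summable, and for $r\ge4$ the means tend to zero and the variances are summable. Hence $J_n(h^{(j)})\to0$ a.s.

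For $n\le N$ we have $|J_N(h)-J_n(h)|\le2(N-n)/N$. Taking finer and finer finite grids of values $s$ shows that $J_N(h_N)\to0$ a.s. Also $Nh_N^m/a_N\to0$. Lemmas 5, 7 and 2 now give the asserted uniform convergence.

Finally, let $r=\infty$. Lemmas 3 and 7 give $S_{k,N}\to0$ a.s. for each fixed $k$. Choose an increasing sequence $N_q\ge q^2+1$ such that

$$P\Big(\sup_{N\ge N_q}\max_{k\le q}|S_{k,N}|>1/q\Big)\le2^{-q},$$

and put $a'_N=q$ for $N_q\le N<N_{q+1}$. By the Borel–Cantelli lemma, $\max_{k\le a'_N}|S_{k,N}|\to0$ a.s. The case already proved covers $a'_N\le k\le\max(a'_N,b_N)$. Lemma 2 completes the proof of sufficiency.

### 6.4 Proof of Theorem 3: necessity

If $a_N$ is bounded, it is eventually constant and Theorem 1 applies. So let $r\in\{2,3\}$ and $a_N\to\infty$, and suppose that $(C_r)$ fails. We build the sample from independent blocks of indices $n<i\le2n$, where $n=2^j$. Each block will be an $r$-sample, and hence so will the whole sequence.

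*Step 1: parameters.* Write $k=k_j=a_{2n}$, and put $v_j=(\ln k_j)/k_j$ if $r=2$ and $v_j=1/k_j$ if $r=3$. Then $\sum v_j=\infty$. The terms with $k_j>\sqrt n$ have a finite sum, so the series still diverges over $\mathcal J=\{j:k_j\le\sqrt n\}$. Choose $\omega=\omega_j\to\infty$ with $\omega_j\le\ln k_j$ and

$$\sum_{j\in\mathcal J}v_j/\omega_j=\infty. \tag{8}$$

We treat large $j\in\mathcal J$, and take all other observations i.i.d.

- If $r=2$, put $\beta=\omega/\ln k$ and $M=n/4$.
- If $r=3$, put $\beta=1$, and let $M$ be the power of two in $(n\omega/(2k),\,n\omega/k]$.

In both cases $M$ is a power of two with $4\le M\le n/4$. Put $s=\lfloor\beta n/(16k)\rfloor$ and $w=M/s$. Then $s\to\infty$, and $w\sim4k/\beta$ if $r=2$, while $w\asymp\omega$ if $r=3$.

*Step 2: cells.* Partition $R^m$ into $M$ cells of $\mu$-measure $1/M$, at least half of which are *small*, meaning of diameter at most $C_fM^{-1/m}$. To do this, fix a cube of mass at least $3/4$ and divide it into $\lfloor(M/4)^{1/m}\rfloor^m$ equal subcubes. Cut as many cells as possible from each subcube. This leaves unused a mass of at most $1/4$ in the cube. Divide the rest of the space arbitrarily.

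We shall give the $n$ indices of the block $r$-wise independent uniform labels $L_i\in\{1,\dots,M\}$. Given the labels, the $X_i$ are drawn independently from $\mu$ conditioned on cell $L_i$. The block is then an $r$-sample.

*Step 3: labels.* For a law of the labels that is invariant under permutations of the indices and of the label values, put

$$d_2=MP(L_1=L_2)-1,\qquad d_3=M^2P(L_1=L_2=L_3)-1 .$$

Such a law is pairwise independent if $d_2=0$, and 3-wise independent if $d_2=d_3=0$. This holds because these two numbers determine the probability of each pattern of equalities among three labels.

Let $\mathcal P_0$ be the uniformly random arrangement that uses each label exactly $n/M$ times. Direct counting gives

$$(d_2,d_3)=-\varepsilon(1,\sigma),\qquad\varepsilon=\frac{M-1}{n-1},\qquad\sigma=1+\frac{2(n-M)}{n-2}\in[5/2,3].$$

Under $\mathcal P(\beta,s)$, first choose a uniformly random set $\Lambda$ of $s$ labels. Then draw the $L_i$ independently, each uniformly from $\Lambda$ with probability $\beta$ and uniformly from all labels otherwise. This law has $d_2=\beta^2(w-1)$. When $\beta=1$, it has $(d_2,d_3)=(w-1)(1,w+1)$. In the same way, $\mathcal P(1,3M/4)$ has $(d_2,d_3)=\frac13(1,\frac73)$.

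If $r=2$, mix $\mathcal P_0$ and $\mathcal P(\beta,s)$ with weights proportional to $1$ and

$$\pi=\frac{\varepsilon}{\beta^2(w-1)}\asymp\frac{\ln k}{\omega k}.$$

The mixture has $d_2=0$.

If $r=3$, put $\vartheta=(\sigma-7/3)/(w-4/3)\in(0,1)$. Mix $\mathcal P_0$, $\mathcal P(1,s)$ and $\mathcal P(1,3M/4)$ with weights proportional to

$$1,\qquad\pi=\frac{\varepsilon\vartheta}{w-1}\asymp\frac1{\omega k},\qquad3\varepsilon(1-\vartheta).$$

The mixture has $d_2=d_3=0$.

In both cases the weights have a bounded sum, so $\mathcal P(\beta,s)$ is selected with probability at least $cv_j/\omega_j$.

*Step 4: divergence.* Let $E_j$ be the event that at least $\beta n/16$ points of the block lie in small cells containing more than $k$ points of the block.

Under $\mathcal P(\beta,s)$, the proportion of small cells in $\Lambda$ has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. Given such a $\Lambda$, at least $\beta n/8$ points fall in its small cells with probability at least $1/2$, since $\beta n\to\infty$. The cells of $\Lambda$ holding at most $k$ points account for at most $sk\le\beta n/16$ of them. Hence $P(E_j)\ge cv_j/\omega_j$. By (8) and the independence of the blocks, infinitely many $E_j$ occur a.s.

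Put $N=2n$ and $y_i=\ln\{(N-1)c_1\rho_{i,k}^m/k\}$, so that $H_{k,N}\le\langle y_i\rangle+1$. Lemmas 1 and 2 and (K1) give

$$\langle y_i^+\rangle\le\gamma+D_N+\langle|\ln f(X_i)|\rangle=O(1)\quad\text{a.s.}$$

On $E_j$, at least $\beta N/32$ indices satisfy $y_i\le C_f-\ln(Mk/n)$, and this bound is negative for large $j$. Therefore

$$H_{a_N,N}\le O(1)-\frac\beta{32}\ln\frac{Mk}n\qquad\text{on }E_j .$$

The quantity $\beta\ln(Mk/n)$ equals $\omega\ln(k/4)/\ln k$ if $r=2$, and is at least $\ln(\omega/2)$ if $r=3$. It tends to infinity in both cases. Thus $\liminf H_{a_N,N}=-\infty$ a.s., and Theorem 3 is proved. ∎
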